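# The Structure of Held-Karp Solutions in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

For cities in the Euclidean plane, the Held-Karp relaxation of the Traveling Salesman Problem has an optimal solution with planar support. We ask what takes the place of planarity for $n$ distinct cities in $\mathbb R^d$. We show that every optimal solution has a balanced cut of weight $O(n^{1-1/d})$. For $d,q\ge2$, we show that an optimal vertex whose non-zero values are at least $1/q$ has a support of treewidth $O(q^{1/d}n^{1-1/d})$. The constants do not depend on $d$.

For each fixed $d\ge3$, and $n$ at least a suitable constant times $q$, the treewidth bound is attained up to a constant factor by instances with a unique optimum. In particular, supports in $\mathbb R^3$ can have linear treewidth.

We also show that every vertex of the subtour polytope is the unique optimum for some $n$ cities in dimension $O(\log n)$, and that some half-integral vertices require dimension $\Omega(\log n)$.

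# Chapter 1. Introduction

## 1.1 General Background

The Traveling Salesman Problem (TSP) asks for a cheapest tour through a set $V$ of $n\ge3$ cities. An *instance in* $\mathbb R^d$ places the cities at distinct points $p_v\in\mathbb R^d$, and gives the edge $uv$ the Euclidean cost $c_{uv}=|p_u-p_v|$.

Geometry restricts the shape of an optimal tour. In the plane, the tour does not cross itself unless all the cities are collinear. In higher dimensions, its long edges cannot crowd together. Smith and Wormald [20] and de Berg, Bodlaender, Kisfaludi-Bak, and Kolay [1] used this fact to divide the cities evenly by a surface that the tour seldom crosses, and so obtained subexponential algorithms. Separator theorems show a similar passage from the plane to space. Planar graphs have separators of size $O(\sqrt n)$ [17]. For fixed $d$, the intersection graph of $n$ balls in $\mathbb R^d$, no point lying in more than $q$ of them, has separators of size $O(q^{1/d}n^{1-1/d})$ [18].

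We will measure how hard a graph is to separate by its *treewidth*, of which we need only three standard properties.

- Treewidth does not increase on passing to a minor.
- If the nodes can be ordered so that at most $w$ edges pass over each gap, then the treewidth is at most $w$.
- A graph of treewidth $w$ has a set of at most $w+1$ nodes whose removal leaves no component with more than half of the nodes.

## 1.2 The Held-Karp Heuristic in Euclidean Space

Let $\delta(S)$ be the set of edges with exactly one end in $S$, let $E(S)$ be the set with both ends in $S$, and write $x(F)=\sum_{e\in F}x_e$. The lower bound of Held and Karp [13] is the value of the *Subtour LP*:

$$
\begin{aligned}
\text{minimize}\quad & c\cdot x\\
\text{subject to:}\quad & x(\delta(v))=2, && v\in V,\\
& x(\delta(S))\ge 2, && \emptyset\ne S\subsetneq V,\\
& x\ge 0 .
\end{aligned}
\tag{1.1}
$$

These constraints imply $x_e\le1$. A *vertex* is an extreme point of the feasible region, which is called the subtour polytope. The *support* of $x$ is the graph of edges with $x_e>0$. Our starting point is a theorem from Williamson's thesis.

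**Theorem 1.2.1 (Williamson [22, Theorem 2.1.5])** *Every instance in $\mathbb R^2$ has an optimal solution to (1.1) whose support is planar.*

Hence a unique optimum in the plane has a support of treewidth $O(\sqrt n)$, however small its values may be. Later work on Euclidean instances of (1.1) has dealt mainly with the ratio between its value and the optimal tour, in the worst case [14], [23] or for random points [10]. We know of no analogue of Theorem 1.2.1 for $d\ge3$. It is not evident that there should be one. Vertices can have exponentially small values [19], so a bound on the weight of a cut need not say much about the number of its edges.

We will use two known facts about (1.1). The first follows from the parsimonious property, and is closely related to the monotonicity and biconnectivity theorems of [22].

**Theorem 1.2.2 (Goemans, Bertsimas [12])** *Let $c$ be symmetric, non-negative costs on $V\cup W$ that obey the triangle inequality. Suppose that $z\ge0$ satisfies $z(\delta(S))\ge2$ whenever $S\subseteq V\cup W$ contains some but not all of $V$. Then $c\cdot z$ is at least the value of (1.1) on $V$.*

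The second is a count due to Goemans [11], whose argument we recall.

**Lemma 1.2.3** *The support of a vertex has at most $2|U|$ edges inside any set $U\subseteq V$.*

**Proof:** A vertex is determined on its support by the equations $x(\delta(S))=2$ for the sets $S$ of a laminar family [2], [5]. So the columns of this system are independent. In the columns for edges inside $U$, the row of $S$ depends only on $S\cap U$. These traces form a laminar family, which has fewer than $2|U|$ non-empty members. ∎

In Chapter 2 we show that every optimal solution in $\mathbb R^d$ has a balanced cut of weight $O(n^{1-1/d})$. We then determine how large the treewidth of an optimal vertex on at most $n$ cities can be, when its non-zero values are at least $1/q$. For fixed $d\ge3$, $q\ge2$, and $n/q$ larger than a constant depending on $d$, the answer is

$$\Theta\big(q^{1/d}\,n^{1-1/d}\big).$$

Thus $q$ plays the same part as the depth of a system of balls in [18]. In the plane the bound $O(\sqrt n)$ holds for all $q$, while in $\mathbb R^3$ small values can drive the treewidth up to $\Omega(n)$.

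In Chapter 3 we ask how many dimensions are needed to make a given vertex the unique optimum, without adding cities. We show that the worst case is $\Theta(\log n)$, and that every $d\ge3$ is the exact answer for some half-integral vertex.

# Chapter 2. The Case of a Given Dimension

## 2.1 Separability of Solutions

Throughout this section, $x$ is an optimal solution for an instance in $\mathbb R^d$. We first show that no part of $x$ spends much length inside a ball. This is a fractional counterpart of the packing arguments for tours in [1], [20]. It is important that the bound depends on the weight of the part, and not on the number of cities.

**Lemma 2.1.1** *Let $0\le y\le x$ have total weight at most $N$, where $N>0$. Let $D$ be a closed ball of radius $R$, and let $\ell_{uv}$ be the length of the part of the segment $p_up_v$ that lies in $D$. Then $\sum_e y_e\ell_e\le18RN^{1-1/d}$.*

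**Proof:** Set $\gamma=3RN^{-1/d}$, so that the claimed bound is $6\gamma N$. If $\gamma>R$, it follows from $\ell_e\le2R$.

Otherwise, let $W$ be a maximal set of points of $D$ at mutual distances greater than $\gamma$. Comparing volumes gives $|W|\le(3R/\gamma)^d=N$. The closed balls of radius $\gamma$ about $W$ cover the connected set $D$. Hence $W$ has a spanning tree whose edges have length at most $2\gamma$.

Treat the points of $W$ as new nodes, and change $x$ as follows. Give each tree edge weight 2. For each edge $e=uv$ with $\ell_e>0$, let $u'$ and $v'$ be the ends of its part in $D$, with $u'$ nearer to $p_u$. Remove weight $y_e$ from $e$. Add weight $y_e$ between $u$ and a point of $W$ within $\gamma$ of $u'$, and do the same for $v$ and $v'$. The cost increases by at most

$$4\gamma N+2\gamma N-\sum_e y_e\ell_e. \tag{2.1}$$

Consider a cut that separates two cities. If it splits $W$, the tree gives it weight at least 2. If it does not, then for each altered edge in the cut, one of the two replacement edges is in the cut, so no weight is lost. By Theorem 1.2.2, the quantity (2.1) is non-negative. ∎

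We turn this bound on length into a bound on a cut by writing a Euclidean metric as a sum of cuts, as in Linial, London, and Rabinovich [16]. Call $y$ *$\rho$-sparse*, for $\rho>0$, if $y(E(U))\le\rho|U|$ for all $U\subseteq V$.

**Lemma 2.1.2** *Let $0\le y\le x$ be $\rho$-sparse, and let $U$ be a set of $m\ge2$ cities. Then there is a set $S\subset U$ with $0<|S|\le m/2$ such that the $y$-weight between $S$ and $U\setminus S$ is at most $816\,\rho^{1-1/d}m^{-1/d}|S|$.*

**Proof:** Take a smallest closed ball that is centered at a city of $U$ and contains more than $m/2$ cities of $U$. After translating and scaling, it is the unit ball. By minimality, every city of $U$ is at distance at least 1 from at least $m/2$ cities of $U$. So there are at least $m^2/8$ unordered pairs $uv$ in $U$ with $|p_u|\le1$ and $|p_u-p_v|\ge1$.

Let $g(r)=\max(0,\min(r,4-r))$. Define $F:\mathbb R^d\to\mathbb R^{d+1}$ by $F(0)=0$ and

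$$F(p)=\Big(g(|p|)\frac{p}{|p|},\ \min(|p|,3)\Big),$$

and write $\Delta_{uv}=|F(p_u)-F(p_v)|$. Each pair counted above has $\Delta_{uv}\ge1$: use the first component of $F$ if $|p_v|\le2$, and the second otherwise.

Both components of $F$ are 1-Lipschitz, and $F$ is constant outside the ball $D$ of radius 4. Hence $\Delta_e\le\sqrt2\,\ell_e$. Applying Lemma 2.1.1 to the restriction of $y$ to $E(U)$, we have

$$\sum_{e\in E(U)}y_e\Delta_e\le102(\rho m)^{1-1/d},\qquad \sum_{e\in E(U)}\Delta_e\ge\frac{m^2}{8}.$$

The distance between two points of Euclidean space is proportional to the measure of the hyperplanes that separate them. So $\Delta$ is a non-negative combination of incidence vectors of cuts of $U$. One of these cuts, with smaller side $S$, must have $y$-weight at most $816(\rho m)^{1-1/d}|S||U\setminus S|/m^2$. ∎

Repeating this step produces a balanced cut.

**Theorem 2.1.3** *Let $x$ be optimal for an instance in $\mathbb R^d$, and let $0\le y\le x$ be $\rho$-sparse. Any set of $m\ge2$ cities can be divided into two parts, each of size at most $2m/3$, with $y$-weight at most $816(\rho m)^{1-1/d}$ between them. In particular, some $S$ with $n/3\le|S|\le2n/3$ has $x(\delta(S))\le816\,n^{1-1/d}$.*

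**Proof:** While more than $2m/3$ cities remain, apply Lemma 2.1.2 to them and remove the set it provides. At the end, between $m/3$ and $2m/3$ cities have been removed. Each accounts for weight at most $816\rho^{1-1/d}(2m/3)^{-1/d}$, which gives the first statement. The degree constraints make $x$ itself 1-sparse, which gives the second. ∎

To count edges, we take only weight $1/q$ from each of them.

**Theorem 2.1.4** *Let $d,q\ge2$, and let $x$ be an optimal vertex for an instance in $\mathbb R^d$. The graph of edges with $x_e\ge1/q$ has treewidth at most $9000\,q^{1/d}n^{1-1/d}$.*

**Proof:** Let $y_e=1/q$ on this graph and $y_e=0$ elsewhere. By Lemma 1.2.3, $y$ is $(2/q)$-sparse. So Theorem 2.1.3 divides any set of $m\ge2$ cities by cutting at most $1632\,q^{1/d}m^{1-1/d}$ edges.

Divide $V$ recursively, always listing one part before the other. The number of edges that pass over any gap of the resulting order is at most

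$$1632\,q^{1/d}n^{1-1/d}\sum_{i\ge0}(2/3)^{i/2}\le9000\,q^{1/d}n^{1-1/d}.\qquad ∎$$

## 2.2 Solutions of Large Treewidth

We will show that Theorem 2.1.4 is tight in both $n$ and $q$ once $d\ge3$. In this section we construct a feasible solution of large treewidth, and in the next we place its cities. Fix $d\ge3$ and even integers $k,q\ge2$, and let $s=q/2$. The support will have as a minor the product of a grid and an expander. The expander comes from the following theorem.

**Theorem 2.2.1 (Friedman [9])** *For every $\epsilon>0$, with probability tending to 1 as $s\to\infty$, the union of two independent, uniformly random Hamiltonian cycles on $s$ nodes has second adjacency eigenvalue at most $2\sqrt3+\epsilon$.*

Say that a graph on $N$ nodes has *expansion* $\phi$ if $|\delta(S)|\ge\phi|S|(N-|S|)/N$ for all $S$. For a permutation $\pi$, let $X_s$ be the union of the paths $1,2,\dots,s$ and $\pi(1),\pi(2),\dots,\pi(s)$.

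For large $s$, Theorem 2.2.1 gives two cycles whose union has expansion $1/2$. Deleting one edge from each cycle loses at most half of any cut, and so does merging parallel edges. For small $s$, the graph $X_s$ is at least connected. Hence for every $s$ we can fix $\pi$ so that $X_s$ has expansion $\phi_0$, where $0<\phi_0\le1$ is an absolute constant.

**Lemma 2.2.2** *Let $Y$ be the Cartesian product of $X_s$ and the grid graph on $\{1,\dots,k\}^d$. For an absolute constant $\kappa>0$, the treewidth of $X_s$ is at least $\kappa s-1$, and that of $Y$ is at least $\kappa sk^{d-1}/d-1$.*

**Proof:** The graph $Y$ is a product of $X_s$ and $d$ paths, each of expansion $\phi_0/k$. Call a set of nodes a *line* if it is obtained by fixing all coordinates but one. The Efron-Stein inequality [6] bounds the variance of a function on a product by the sum of its average variances along each coordinate. For the indicator function of $S$, it gives

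$$\frac{|S||Y\setminus S|}{|Y|}\le\sum_{\text{lines }L}\frac{|L\cap S||L\setminus S|}{|L|}\le\frac{k}{\phi_0}|\delta(S)|.$$

So $Y$ has expansion $\phi_0/k$.

Now take any graph with $N\ge2$ nodes, expansion $\phi$, maximum degree $\Delta$, and treewidth $w$. Remove at most $w+1$ nodes so that all components have size at most $N/2$. From these components and the removed nodes we can assemble a set $S$ with $N/4\le|S|\le3N/4$. Every edge of $\delta(S)$ meets a removed node, so $\Delta(w+1)\ge3\phi N/16$. The lemma follows, since the degrees in $X_s$ and $Y$ are at most $4$ and $2d+4$. ∎

We next build a half-integral solution on a set of points in $\mathbb R^d$, which we call *sites*. Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors, with $\mathbf e_d$ vertical. For each $\lambda\in\{1,\dots,k\}^{d-1}$ there is a *column* of sites climbing along the vertical line through $(1.2\lambda,0)$.

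All columns pass through the same sequence of *layers*. Each layer has a type $(j,\pm)$ with $1\le j<d$. From the bottom, the types are $(1,-)$ and $(2,-)$; then $k$ *periods*, each listing all $2(d-1)$ types once; and finally $(2,-)$ and $(1,-)$. The sites of column $\lambda$ are as follows.

- The bottom and top layers contain one site each. Every other layer contains two, one above the other.
- In a layer of type $(j,\pm)$, the sites are displaced from the line by $\pm(-1)^{\lambda_j}\mathbf e_j/10$.
- Between consecutive layers there are five sites on the line itself.
- Heights increase from 0, with consecutive sites at distance exactly 1.

There are at most $14dk^d$ sites, and all columns use the same heights. No two sites are closer than 1. Let $\Gamma$ be the graph of pairs at distance exactly 1. It consists of the columns, together with *rungs* that join sites of equal height in adjacent columns when these sites are displaced toward each other.

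A layer of type $(j,-)$ pairs up all the columns, because $k$ is even. In a layer other than the bottom and the top, the two rungs between a pair of columns lie on a *square*. Any two adjacent columns share a square in every period. Let $\bar x$ be $1/2$ on the edges of the squares and 1 on the other edges of $\Gamma$.

**Lemma 2.2.3** *The vector $\bar x$ is feasible for the Subtour LP on the sites.*

**Proof:** Every site has weighted degree 2. A cut contains an even number of edges of each square. So a cut of weight less than 2 either consists of one edge outside the squares, or is contained in one square. The first case is impossible, since contracting the squares leaves a graph with all degrees even.

For the second case, we show that $\Gamma$ stays connected when the edges of one square are deleted. Let the square join columns $\lambda$ and $\mu$. The other columns are intact. They remain connected to each other, since the grid $\{1,\dots,k\}^{d-1}$ stays connected when two adjacent nodes are removed.

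The lower part of $\lambda$ is joined by its bottom rung to another column. If that column is $\mu$, then the deleted square lies above the second layer, which has type $(2,-)$, and the second layer joins the lower part of $\lambda$ to an intact column. Either way, this part reaches an intact column. The same argument applies to the upper part of $\lambda$ and to both parts of $\mu$. ∎

For an edge $AB$ of $\Gamma$, let $u_{AB}$ be the unit vector from $A$ to $B$. Each site has at most three such vectors, and they lie in a plane spanned by $\mathbf e_d$ and one other coordinate vector. Since $d\ge3$, we can give $A$ an *axis* $\xi_A\in\{\mathbf e_1,\mathbf e_2\}$ orthogonal to all of them.

Of the five sites between two layers, the middle three have only vertical edges. We give them the axes $\mathbf e_1,\mathbf e_2,\mathbf e_1$, and call the central one a *mixer*. The axis of a mixer is therefore orthogonal to the axes of both its neighbors.

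We now replace each site by a cycle, in the spirit of the constructions of vertices by Boyd and Pulleyblank [2] and Carr and Vempala [3]. The site $A$ becomes a cycle of $11q$ cities, called the *cell* $A$. A run of $2q$ consecutive cities on the cycle are its *ports*. They form $q$ consecutive pairs, each an *entry* followed by an *exit*. The edge within a pair is a *gate*, and all other edges of the cycle are *links*.

The multigraph with $2\bar x_e$ copies of each edge $e$ is connected and 4-regular. Take an Euler circuit starting at a mixer, and follow it for $s$ *laps*. Each lap visits every site twice. Assign the $q$ visits to a site to the $q$ gates of its cell:

- In an ordinary cell, the visits appear along the run of ports in chronological order.
- In a mixer, the laps appear in the order $\pi(1),\dots,\pi(s)$, with the two visits of each lap consecutive.

Join the exit of each visit to the entry of the next, and the last exit to the first entry. We call these the *cross edges*. Together with the gates, they form a single cycle through all the ports, called the *thread*. Set

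$$x_e=1\ \text{ on links},\qquad x_e=1-\tfrac1q\ \text{ on gates},\qquad x_e=\tfrac1q\ \text{ on cross edges}, \tag{2.2}$$

and $x_e=0$ elsewhere. The total weight between cells $A$ and $B$ is then $\bar x_{AB}$.

**Lemma 2.2.4** *The vector $x$ is feasible for (1.1), and its support has $Y$ as a minor.*

**Proof:** The degree constraints are immediate. A cut that splits no cell has weight at least 2 by Lemma 2.2.3. On the cycle of a cell, the numbers $1-x_e$ sum to 1, so any $j$ of its edges have weight at least $j-1$. This settles every cut that splits two cells, or that meets one cycle in at least four edges.

There remains a cut that splits only one cell $A$ and meets its cycle in two edges. Suppose that $j$ of these two edges are gates. It suffices to find $j$ cross edges in the cut. Because the thread is a cycle, the number of cross edges in the cut has the parity of $j$. So we need only show that $j=0$ when this number is zero.

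The graph $\Gamma-A$ is connected, since each of its components sends $\bar x$-weight at least 2 to $A$. If no cross edge is cut, all the other cells therefore lie on one side. So do all the ports of $A$, and hence $j=0$. This proves feasibility.

Let $K_{A,i}$ be the path formed by the four ports of $A$ that belong to lap $i$. For each edge $AB$ of $\Gamma$, some cross edge joins $K_{A,i}$ to $K_{B,i}$. This includes the edge on which one lap passes into the next: it meets a mixer, so it has $\bar x$-value 1 and is also traversed within the lap. In an ordinary cell, $K_{A,i}$ is adjacent to $K_{A,i+1}$. In a mixer, $K_{A,\pi(i)}$ is adjacent to $K_{A,\pi(i+1)}$.

For each column and each period, form a segment consisting of the layers of that period and the five sites above each of them. Each segment is connected, and contains both mixers and ordinary sites. The adjacencies between segments include the grid on $\{1,\dots,k\}^d$. For each segment and each $i$, contract the union of the paths $K_{A,i}$ over the segment. The resulting graph contains $Y$. ∎

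## 2.3 Euclidean Embedding of the Solutions

We will place the cells far apart, with the ports of each strung along its axis. Between two parallel rows of ports, the cheapest matching preserves order. Between two orthogonal rows, all matchings cost the same to the order that matters, and a slight displacement selects whichever one we like. This allows a mixer to carry the permutation $\pi$. The radii in the proof are the control zones of Jünger and Pulleyblank [15].

**Lemma 2.3.1** *The solution (2.2) is the unique optimum of (1.1) for an instance in $\mathbb R^d$.*

**Proof:** We begin by giving each city $v$ an offset $o_v\in\mathbb R^d$ and a radius $r_v$.

For each site $A$, choose a unit vector $\nu_A$ orthogonal to $\xi_A$ such that $\langle\nu_A,u_{AB}\rangle\le1/2$ for all neighbors $B$. This is possible because three directions in a plane leave a gap of at least $120^\circ$. Write $(t,w)$ for $t\xi_A+w\nu_A$.

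The ports have radius 1. In order, their offsets are $(3i,0)$ and $(3i+2,0)$ for $i=0,\dots,q-1$. The other $9q$ cities have radius $1/4$. They close the cycle through $(3q-1,\,1.1)$, then $(j/3,\,1.5)$ for $j=9q-3,\dots,0$, and then $(0,\,1.1)$. Direct calculation shows that within a cell,

$$|o_v-o_w|-r_v-r_w\quad\text{is}\quad
\begin{cases}
<0&\text{on links},\\
=0&\text{on gates},\\
>0&\text{on all other pairs}.
\end{cases}\tag{2.3}$$

Also $\langle o_v,u_{AB}\rangle+r_v\le1$ for every city $v$ of $A$ and every neighbor $B$.

Say that a port *faces* the cell to which its cross edge leads. We make three adjustments.

1. Move each port of $A$ that faces $B$ by $hu_{AB}$, where $h>0$.
2. For each pair of adjacent cells with different axes, name them $A$ and $B$ in either order. For each cross edge $ab$ with $a\in A$ and $b\in B$, move $b$ by $\epsilon t_a\xi_A$. Here $\epsilon>0$, and $t_a$ is the original coordinate of $a$ along its axis.
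3. Slide each exit along its own axis so that its gate again has length exactly 2.

Take $h$ small, and then $\epsilon$ much smaller. Then (2.3) still holds, and the order of the ports along each axis is unchanged. The last two adjustments move a port orthogonally to the direction it faces. Hence, for $v\in A$ and each neighbor $B$,

$$\langle o_v,u_{AB}\rangle+r_v\le1+h,\quad\text{with equality exactly when $v$ is a port facing $B$.}\tag{2.4}$$

Next we show that the cross edges form the cheapest matching between facing ports. Let $a_1b_1,\dots,a_mb_m$ be the cross edges between $A$ and $B$, with the cells named as in the second adjustment if it applies. Let $\alpha_i$ and $\beta_i$ be the projections of $o_{a_i}$ and $o_{b_i}$ onto the hyperplane orthogonal to $u_{AB}$. Then $\alpha_i=\tau_i\xi_A$, and we number the edges so that $\tau_1<\dots<\tau_m$.

We claim that the numbers $\sigma_i=\langle\beta_i,\xi_A\rangle$ are also strictly increasing. If the axes differ, then $\sigma_i=\epsilon t_{a_i}$. If the axes agree, neither cell is a mixer, so the edge that closes the thread is not among these edges. Both cells then list these edges in chronological order. This proves the claim.

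Choose a strictly convex differentiable function $\psi$ with $\psi'(\tau_i)=\sigma_i$ for all $i$. Define

$$f_{a_i}=\tfrac12|\alpha_i|^2-\psi(\tau_i),\qquad f_{b_j}=\tfrac12|\beta_j|^2+\psi(\tau_j)-\sigma_j\tau_j .$$

Then

$$\tfrac12|\alpha_i-\beta_j|^2-f_{a_i}-f_{b_j}=\psi(\tau_i)-\psi(\tau_j)-\sigma_j(\tau_i-\tau_j)\ge0,\tag{2.5}$$

with equality exactly when $i=j$. Each port has one cross edge, so doing this for all adjacent cells assigns one number $f_v$ to every port.

Let $z_A$ be the position of site $A$. For small $\eta>0$, place each city $v$ of $A$ at

$$p_v=\eta^{-1}z_A+o_v+\eta\,\omega_v\xi_A .$$

Here $\omega_v=0$ unless $v$ is an exit. For a gate $vw$ with exit $v$, we choose $\omega_v$ so that the gate has length $2+\eta(f_v+f_w)+O(\eta^2)$. This is possible because the gate is nearly parallel to $\xi_A$.

The costs have an expansion

$$c=\eta^{-1}c^0+c^1+\eta c^2+O(\eta^2).$$

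Within a cell, $c^0_{vw}=0$ and $c^1_{vw}=|o_v-o_w|$. For $v\in A$ and $w\in B\ne A$, we have $c^0_{vw}=|z_A-z_B|$. If $A$ and $B$ are adjacent, both axes are orthogonal to $u_{AB}$, and so

$$c^1_{vw}=\langle o_w-o_v,u_{AB}\rangle,\qquad c^2_{a_ib_j}=\tfrac12|\alpha_i-\beta_j|^2 .$$

We will show that minimizing $c^0$, then $c^1$, and then $c^2$ over the subtour polytope leaves only $x$. The polytope has finitely many vertices, so this makes $x$ the unique optimum for all sufficiently small $\eta$.

For any feasible $x'$, the cost $c^0\cdot x'$ is at least $\frac12\sum_Ax'(\delta(A))$, which is at least the number of cells. Both bounds are attained by $x$. So the minimizers of $c^0$ are the solutions that have $x'(\delta(A))=2$ for every cell and use no edge between non-adjacent cells.

On these solutions the total weight between cells is constant. We may therefore subtract $r_v+r_w$ from every $c^1_{vw}$, and add $2(1+h)$ on edges between cells, without changing the minimizers. By (2.3) and (2.4), the new costs are negative on links, and zero on gates and on pairs of ports that face each other's cells. They are positive on every other edge still allowed. Since $x'\le1$, the minimizers are the solutions that have value 1 on every link and use no edge of positive cost. Again $x$ is one of them.

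On the solutions that remain, the links contribute a constant to $c^2\cdot x'$, and each port has weight 1 on its other edges. So we may subtract $f_v+f_w$ from the costs of those edges. By (2.5) and the choice of $\omega$, the result is zero on the thread and positive elsewhere. The minimizers thus use only the links and the thread.

The values along the thread must then alternate between some $t$ on cross edges and $1-t$ on gates. The equation $x'(\delta(A))=2$ gives $2qt=2$. Hence $x'=x$. ∎

**Theorem 2.3.2** *For each $d\ge3$ there is a constant $\kappa_d>0$ with the following property. For every even $q\ge2$ and every $n\ge154d\,2^dq$, there is an instance in $\mathbb R^d$ with at most $n$ cities for which (1.1) has a unique optimum. Its values lie in $\{0,\frac1q,1-\frac1q,1\}$, and its support has maximum degree 3 and treewidth at least $\kappa_d\,q^{1/d}n^{1-1/d}$.*

**Proof:** The construction uses at most $154dqk^d$ cities. Take the largest even $k$ for which this number is at most $n$, so that $k\ge\frac12(n/(154dq))^{1/d}$. By Lemmas 2.2.2 and 2.2.4, the treewidth $w$ of the support satisfies $2w\ge w+1\ge\kappa qk^{d-1}/(2d)$. Lemma 2.3.1 supplies the instance. ∎

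Rounding $q$ down to an even integer gives the estimate stated in Section 1.2. Taking $d=3$ and $k=2$ gives unique optima in $\mathbb R^3$ whose supports have treewidth proportional to the number of cities. Their smallest non-zero values are of order $1/n$, and Theorem 2.1.4 shows that values this small are necessary.

# Chapter 3. The Case of Unrestricted Dimension

Define the *dimension* of a vertex to be the least $d$ for which it is the unique optimum of an instance in $\mathbb R^d$ on the same cities.

## 3.1 An Upper Bound on the Dimension

Nearly orthogonal vectors have been used to represent graphs of bounded degree in logarithmic dimension by Frankl and Maehara [7]. Trevisan [21] obtained hard TSP instances in that dimension from instances of bounded degree. Supports of vertices can have linear degree [19], and we also want to prescribe the lengths of their edges exactly. We handle the degrees by an orientation, and the lengths by a fixed point.

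**Theorem 3.1.1** *Every vertex of the subtour polytope on $n$ cities has dimension $O(\log n)$.*

**Proof:** Let $x$ be a vertex, and let $G$ be the edge set of its support. By Lemma 1.2.3 and Hall's theorem, we can orient $G$ so that every out-degree is at most 2.

Set $\alpha=1/100$ and $d=\lceil4\alpha^{-4}\ln n\rceil$. There are unit vectors $g_v\in\mathbb R^d$ with $|\langle g_u,g_v\rangle|\le\alpha^2$ for all $u\ne v$. Indeed, by the Chernoff bound [4], random vectors with entries $\pm1/\sqrt d$ fail on a given pair with probability at most $2\exp(-d\alpha^4/2)\le2/n^2$.

Given $a\in[0,2\alpha]^G$, extended by zero to the other edges, let

$$p_v=g_v+f_v,\qquad f_v=\sum_{v\to u}a_{uv}g_u .$$

Then $|f_v|\le4\alpha$. The product $\langle g_u,f_v\rangle$ is within $4\alpha^3$ of $a_{uv}$ if $v\to u$, and within $4\alpha^3$ of zero otherwise. Expanding gives

$$|p_u-p_v|^2=2-2a_{uv}+\theta_{uv}(a),\qquad|\theta_{uv}(a)|\le66\alpha^2+32\alpha^3\le0.7\alpha,$$

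where $\theta$ is continuous.

For any $\tau\in[-\alpha,\alpha]^G$, the map $a_e\mapsto\alpha+(\theta_e(a)-\tau_e)/2$ sends $[0,2\alpha]^G$ into itself. By Brouwer's theorem it has a fixed point. At that point, each $e\in G$ has squared length exactly $2-2\alpha+\tau_e$, and every other edge has squared length at least $2-0.7\alpha$.

Let $w$ be a cost vector for which $x$ is the unique optimum, and let $L=\sqrt{2-2\alpha}$. For all small $\eta>0$, we can thus give each $e\in G$ length $L+\eta w_e$, while all other lengths exceed $L$ by at least a fixed positive amount.

The constant $L$ does not affect the optimum, since every feasible solution has total weight $n$. Any other vertex supported in $G$ costs more than $x$, by the choice of $w$. Each of the finitely many vertices not supported in $G$ costs more than $x$ once $\eta$ is small enough. ∎

## 3.2 Lower Bounds on the Dimension

Because the constant in Theorem 2.1.4 does not depend on $d$, it yields a matching lower bound, even without uniqueness.

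**Theorem 3.2.1** *There is a constant $\kappa'>0$ such that, for all sufficiently large $n$, some half-integral vertex on $n$ cities is optimal for no instance in $\mathbb R^d$ with $d\le\kappa'\log n$.*

**Proof:** First let $n=2s$ with $s$ odd. Take the cycles $a_1,\dots,a_s$ and $b_{\pi(1)},\dots,b_{\pi(s)}$, with $\pi$ as in Section 2.2. Give their edges value $1/2$, and give each edge $a_ib_i$ value 1.

A cut that splits both cycles has weight at least 2. So does a cut that splits only one, since it also contains an edge $a_ib_i$. The cut between the two cycles has weight $s$. Thus the solution is feasible. It is a vertex, because once the edges of value 0 and 1 are fixed, the degree equations determine the values on an odd cycle.

For other $n$, subdivide one edge of value 1 with up to three cities. The result is again feasible, and is a vertex for the same reason.

The support has $X_s$ as a minor, so its treewidth is $\Omega(n)$ by Lemma 2.2.2. Suppose that the vertex is optimal in $\mathbb R^d$, where we may assume $d\ge2$. Theorem 2.1.4 with $q=2$ then bounds $(n/2)^{1/d}$ by an absolute constant. Hence $d=\Omega(\log n)$. ∎

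**Corollary 3.2.2** *The largest dimension of a vertex on $n$ cities is $\Theta(\log n)$. Every integer $d\ge3$ is the dimension of some half-integral vertex.*

**Proof:** The first statement combines Theorems 3.1.1 and 3.2.1. For the second, apply Theorem 2.3.2 with $q=2$. For large $n$, the treewidth it gives exceeds the bound of Theorem 2.1.4 for $\mathbb R^{d-1}$. ∎

# Chapter 4. Conclusions and Open Problems

Beyond the plane, geometry continues to limit the weight with which a Held-Karp solution holds its cities together. It limits the treewidth of an optimal vertex only to the extent that the values are bounded away from zero. We have found this dependence up to a constant factor in every fixed dimension $d\ge3$. Our constant $\kappa_d$ decreases with $d$, while the constant in the upper bound does not. What is the right answer when $d$ grows with $n$?

The cells in Section 2.3 are placed with great care. How small are the values of an optimal solution for cities drawn at random from a cube, and does its whole support have treewidth $O(n^{1-1/d})$?

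Finally, our lower bounds on the dimension of a vertex all come from separators. Are there other obstructions, and how hard is it to decide whether a given vertex has dimension at most 3?
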